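# Hölder stable square systems: Random descent and solvability in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ equations in $n$ unknowns whose solution mapping has the Aubin property with an exponent $q\in(0,1]$ on a sublevel set of the residual. The data are $C^k$ on each orthant, with $k>1/q$. We show that a random descent, using only function values and Jacobians, reduces the residual to $\varepsilon$ with high probability. For fixed $q$ and $k$, the number of steps is polynomial in $n$, $1/\varepsilon$ and the constants in the hypotheses. The Jacobians may be singular of any corank, and solutions need not be unique. The result applies to Hölder stable mixed complementarity problems with $C^k$ data. Unless NP = RP, there is no such bound for one equation in $n$ unknowns with $q=1/4$, nor for square systems which are only calm.

**Key words.** Hölder stability, Aubin property, singular equations, complementarity problems, Metropolis algorithm, complexity.

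**Mathematics Subject Classification.** 49J53, 65H10, 65Y20, 90C33, 68W20.

## 1 Introduction

Our subject is the cost of the following task:

$$\text{Given } f:\Omega\subset\mathbb R^n\to\mathbb R^n,\ \pi\in\mathbb R^n \text{ and } \varepsilon>0,\ \text{ find } x \text{ with } \|f(x)-\pi\|\le\varepsilon. \tag{1.1}$$

We ask whether Hölder stability of the solution sets

$$S(p)=\{x\in\Omega\mid f(x)=p\} \tag{1.2}$$

makes (1.1) tractable in high dimension.

The question comes from Kummer [11], who characterized calmness and the Aubin property with exponent $q$ by the convergence of three descent schemes S1–S3. These schemes state which next iterates exist, but in general not how to find them. Concrete steps are given in [11] for $C^1$ inequalities with $q=1$ (see also [10]), and for one inequality with regular Hessian and $q=\frac12$. At a singular point with small $q$, a descent step amounts to solving a polynomial system in $n$ variables, and search on a grid takes time exponential in $n$.

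For $q=1$ and smooth $f$, the Jacobians are uniformly invertible and Gauss–Newton methods are efficient [16, 22]. For Levenberg–Marquardt methods under Hölder error bounds, the global bounds in [1] concern stationary points of $\|f-\pi\|^2$. If $q<1$, such a point may be a degenerate saddle instead of a solution. Third-order methods escape from some of these saddles, but the corresponding problem of order four is NP-hard [2].

Global Newton methods use the sign of the Jacobian determinant to pass singularities [8, 21]. Polynomial bounds for related homotopy methods are known for complex polynomial systems in an average or smoothed sense [3, 4]. For general Lipschitz systems whose solvability follows from Brouwer's theorem, exponentially many evaluations are needed [7]. I know of no earlier worst-case bound, polynomial in $n$, for Hölder stable systems with arbitrary exponent.

Theorem 2.2 gives such a bound for square systems. It assumes the Aubin property with exponent $q$ on a sublevel set of the residual, and bounded derivatives of orders $1$, $2$ and $k>1/q$ on each orthant. The algorithm is a Metropolis walk whose weight contains a regularized Jacobian determinant. Two facts drive the proof.

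- Hölder stability forces the Jacobian at a random point to have a least singular value that is only polynomially small, also as a function of $n$.
- An open map has no folds. Hence the measure $|\det Df|\,dx$ is transported towards the solutions without loss.

Together they show that every bounded set of points with residual in the relevant range is left at an inverse polynomial rate.

The method is randomized. Its bound is polynomial in $1/\varepsilon$, not in $\log(1/\varepsilon)$, and its degree is far too large for practical use.

Sect. 2 contains the hypotheses, the procedure and the main theorem. Sect. 3 establishes the two facts above, and Sect. 4 completes the proof. In Sect. 5 we treat complementarity problems, return to the schemes of [11], and prove the hardness results.

**Notations.** Norms are Euclidean norms and the induced operator norms, unless marked otherwise. $B(x,r)$ is the closed ball and $B(X,r)=\bigcup_{x\in X}B(x,r)$. For a square matrix $J$, we write $\sigma_1\ge\dots\ge\sigma_n$ for the singular values and $\operatorname{adj}J$ for the adjugate. $\Lambda^jJ$ is the matrix of all minors of order $j$, so that $\|\Lambda^jJ\|=\sigma_1\cdots\sigma_j$.

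## 2 Hölder stability and the main statement

### 2.1 Hypotheses

Fix $q\in(0,1]$ and an integer $k>1/q$. Let $\Omega\subset\mathbb R^n$ be open, let $L,M,\delta,r>0$, and put

$$X=\{x\in\Omega\mid \|f(x)-\pi\|<\delta\}.$$

We suppose:

**(H1)** $f$ is continuous. For each open orthant $O$, it is $C^k$ on $\Omega\cap O$, with $\|D^jf\|\le M$ there for $j=1,2,k$.

**(H2)** $B(X,r)\subset\Omega$.

**(H3)** $S(p)\cap B(x,L\|f(x)-p\|^q)\ne\emptyset$ whenever $x\in X$ and $\|p-\pi\|<\delta$.

Condition (H3) is the Aubin property $[q]$ of [11] with specified neighborhoods. Maps which are $C^k$ on all of $\Omega$ are the main case of (H1). The orthants are needed for complementarity problems.

**Remark 2.1.** Let $f$ be $C^k$ near an isolated solution $\bar x\in S(\pi)$, and let $S$ have the Aubin property $[q]$ at $(\pi,\bar x)$. Then (H1)–(H3) hold for a small ball $\Omega$ around $\bar x$ and small $\delta$, by compactness. For semialgebraic continuous maps, openness already implies the Aubin property with some exponent [13]. ◇

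*Example 1.* The map $(z_i)\mapsto(z_i^d)$ on $\mathbb C^{n/2}$ satisfies the estimate in (H3) globally, with $q=1/d$ and $L=\sqrt n$. For $d\ge2$, its Jacobian vanishes at $0$, and generic fibres have $d^{n/2}$ points. Compositions of a bounded number of such maps with linear isomorphisms are again Hölder stable. Their constants are polynomial if the linear maps and their inverses are polynomially bounded. ◇

### 2.2 The procedure

We are given $x_1\in\Omega$ with $\|f(x_1)-\pi\|\le\delta/4$, a tolerance $0<\varepsilon\le\delta/4$, and a number

$$N\ge\max\{n,\ L,\ M,\ \delta,\ 1/r,\ 1/\varepsilon,\ N_0\}. \tag{2.1}$$

Here $N_0$ is a sufficiently large constant depending only on $q$ and $k$. Put

$$\alpha=\frac{41k}{k-1/q},\quad \eta=N^{-\alpha},\quad \hat\eta=N^{10}\eta,\quad \Delta=(N^{-29}\eta)^{1/q},\quad \tau=\frac{\Delta}{\eta},\quad \beta=N^3. \tag{2.2}$$

Off the coordinate hyperplanes, define the weight

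$$w(x)=W(Df(x))\,e^{-\beta\|f(x)-\pi\|},\qquad W(J)=\det(J^TJ+\tau^2I)^{1/2}, \tag{2.3}$$

and let $w=0$ outside $\Omega$.

The random increment $h$ has one of two types, each chosen with probability $\frac12$:

- (a) $h=t\zeta$, with $t$ uniform in $[0,\eta]$ and $\zeta$ uniform in $[-1,1]^n$;
- (b) $h=te_i$, with $i$ uniform in $\{1,\dots,n\}$ and $t$ uniform in $[-\hat\eta,\hat\eta]$.

All draws are independent. The law of $h$ is symmetric.

**Procedure S4.** Choose $y$ uniformly in $x_1+[-\eta,\eta]^n$ and repeat the following step.

1. Stop with success if $\|f(y)-\pi\|\le\varepsilon$. Stop with failure if $\|f(y)-\pi\|\ge\delta/2$.
2. With probability $\frac12$ keep $y$. Otherwise draw $h$ and replace $y$ by $y+h$ with probability $\min\{1,\,w(y+h)/w(y)\}$. ◇

Almost surely, no point considered lies on a coordinate hyperplane. A step needs one evaluation of $f$ and $Df$, and one determinant.

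### 2.3 The main statement

**Theorem 2.2.** *Suppose (H1)–(H3) with $k>1/q$, and let $x_1,\varepsilon,N$ be as in Sect. 2.2. With probability at least $1-e^{-N}$, procedure S4 stops with success after at most $N^c$ steps, where*

$$c=70+16(29+\alpha)/q .$$

*The final point $y$ satisfies $\|f(y)-\pi\|\le\varepsilon$ and $\operatorname{dist}(y,S(\pi))\le L\varepsilon^q$.* ◇

If $k\ge2/q$, then $\alpha\le82$ and $c=O(1/q)$. Derivatives of order above one enter only the analysis.

**Remark 2.3.** Let $f$ be $C^k$ on all of $\Omega$. By (3.3) below, $\log w$ is then locally Lipschitz with a constant polynomial in $N$. Positions are sums of accepted increments. So if all draws and evaluations are rounded to $O(\log N)$ binary places, the rounded walk can be coupled to make the same decisions as the exact one, except with probability $1/N$. With stopping thresholds $2\varepsilon$ and $3\delta/4$, this gives a polynomial algorithm in the Turing model for rational polynomial data of fixed degree. ◇

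## 3 Properties of the weight

In Sects. 3 and 4 we assume the hypotheses of Theorem 2.2 and, without loss of generality, $\pi=0$. Numerical constants are absorbed by taking $N_0$ large. Put

$$Y=\{x\in\Omega\mid\varepsilon<\|f(x)\|<\delta/2\},\qquad Y'=\{x\in\Omega\mid\varepsilon/2<\|f(x)\|<3\delta/4\}.$$

We have $\hat\eta\le N^{-31}$ and $\tau\le N^{-29}$. Since $f$ is $M$-Lipschitz on balls in $\Omega$, (H2) gives $B(Y,2\hat\eta)\subset Y'$.

### 3.1 Elementary estimates

The choice of $\alpha$ and $k\ge2$ give

$$N^3\hat\eta^k=N^{3-31k}\eta^{1/q}\le\Delta. \tag{3.1}$$

Let $P$ be the Taylor polynomial of $f$ of degree $k-1$ at a point $x\in Y$ of an open orthant $O$. By (3.1),

$$\|f-P\|\le N^{-2}\Delta\quad\text{and}\quad \|Df-DP\|\le N^{-2}\tau\qquad\text{on } O\cap B(x,\hat\eta). \tag{3.2}$$

Since $W(J)=\prod_i(\sigma_i^2+\tau^2)^{1/2}$, we have

$$|\log W(J)-\log W(J')|\le n\|J-J'\|/\tau, \tag{3.3}$$

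$$\|\operatorname{adj}J\|\le W(J)/\tau,\qquad W(J)\le2|\det J|\ \text{ if }\sigma_n(J)\ge N\tau. \tag{3.4}$$

If $J$ and $J'$ have norm at most $N$ and differ in one column only, then $\sigma_{i+1}(J)\le\sigma_i(J')$. Hence

$$W(J)\le(2N/\tau)\,W(J'). \tag{3.5}$$

Near a point whose only zero coordinate is $x_i$, the derivatives $\partial_jf$, $j\ne i$, are continuous. Indeed, both one-sided limits are derivatives of the restriction of $f$ to $\{x_i=0\}$. So (3.5) applies to the two one-sided Jacobians at such a point.

**Lemma 3.1.** *Let $x\in Y$ and $\|h\|\le\hat\eta$, and let $[x,x+h]$ lie in one open orthant. Then the set of $t\in[0,1]$ with $w(x+th)\ge w(x)/2$ has measure at least $N^{-5}$.* ◇

*Proof.* The function $G(t)=W(DP(x+th))^2$ is a positive polynomial of degree at most $2n(k-2)\le N^2$. Markov's inequality gives $|G'|\le2N^4\max G$ on $[0,1]$. So $G\ge\frac12\max G\ge\frac12G(0)$ on an interval of length $1/(4N^4)$. On this interval, (3.2) and (3.3) yield

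$$w(x+th)\ge2^{-1/2}e^{-1/N}e^{-\beta M\hat\eta}\,w(x)\ge w(x)/2.\qquad\square$$

### 3.2 Regular points are typical

Near a random point, a polynomial is almost constant on a ball of inverse polynomial radius. For Gaussian points and Euclidean norms, this is due to Kelley and Meka [9, Lemma 1.6]. We need it for cubes and operator norms.

**Lemma 3.2.** *Let $\Phi$ be a polynomial of degree less than $d$ on $\mathbb R^n$, with values in a normed space. Let $y$ be uniform in an axis-parallel cube of side $2t$, and let $\rho>0$. With probability at least $1-nd^3\rho/t$,*

$$\|\Phi(y+h)-\Phi(y)\|\le\big(e^{d^2\|h\|_1/\rho}-1\big)\|\Phi(y)\|\qquad\forall h\in\mathbb R^n.\quad◇$$

*Proof.* Consider first such a polynomial $\phi$ in one variable. Its values span a space of dimension at most $d$. In an Auerbach basis of this space, the coordinates $\phi_j$ satisfy $|\phi_j|\le\|\phi\|$ and $\|\phi'\|\le\sum_j|\phi_j'|$. At real points whose distance from all complex roots of the nonzero $\phi_j$ is at least $\rho$, we have $|\phi_j'|\le(d/\rho)|\phi_j|$. Thus $\|\phi'\|\le(d^2/\rho)\|\phi\|$ outside a set of measure at most $2d^2\rho$.

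Let $\Phi_l$ be the tuple of all partial derivatives of $\Phi$ of order $l$, with the maximum norm. Apply the above to $\Phi_l$ along each coordinate direction, for each $l<d$. Outside an event of probability $nd^3\rho/t$, we obtain $\|\Phi_{l+1}(y)\|\le(d^2/\rho)\|\Phi_l(y)\|$ for all $l$. Taylor's formula finishes the proof. □

The next lemma is a nonlinear Gaussian elimination, related to univalence arguments via principal minors [5]. It involves no lower bound on the singular values.

**Lemma 3.3.** *Let $P$ be $C^1$ near $C=[-a,a]^n$, with $P(0)=0$ and $DP(0)=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, $\sigma_1\ge\dots\ge\sigma_n\ge0$. Suppose that, on $C$ and for every $j$, each minor of order $j$ of $DP$ differs from its value at $0$ by at most $\theta\sigma_1\cdots\sigma_j$, where $\theta\le1/(4n)$. If $h\in C$ and $|P_i(h)|\le b$ for all $i<n$, then*

$$|P_n(h)|\le b+2\sigma_na.\quad◇$$

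*Proof.* Put $m=\min\{n-1,\operatorname{rank}DP(0)\}$ and $\theta'=\theta/(1-\theta)\le1/(3n)$. For $j=0,\dots,m$, we construct a $C^1$ map $\phi_j:[-a,a]^{n-j}\to(-a,a)^j$ with $\phi_j(0)=0$, on whose graph $P_1,\dots,P_j$ vanish. For $j=0$ there is nothing to do.

Given $\phi_j$, write $\xi=(\xi_{j+1},\dots,\xi_n)$ and

$$R_i^j(\xi)=P_i(\phi_j(\xi),\xi),\qquad i>j.$$

By the Schur complement formula, $\partial_lR_i^j$ is the minor with rows $1,\dots,j,i$ and columns $1,\dots,j,l$, divided by the leading principal minor of order $j$. For $j<m$, the hypothesis therefore gives, at every point,

$$\partial_{j+1}R_{j+1}^j>0,\qquad |\partial_lR_{j+1}^j|,\ |\partial_{j+1}R_l^j|\le\theta'\,\partial_{j+1}R_{j+1}^j\quad(l>j+1). \tag{3.6}$$

Integrate along the segment from $0$ to $(\pm a,\xi')$, where $\xi'\in[-a,a]^{n-j-1}$. Since $n\theta'<1$, we find $\pm R_{j+1}^j(\pm a,\xi')>0$. Hence $R_{j+1}^j(\cdot,\xi')$ has a unique zero in $(-a,a)$, and this zero is $C^1$ in $\xi'$. This defines $\phi_{j+1}$.

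Now let $b_j=\max_{j<i<n}|R_i^j(h_{j+1},\dots,h_n)|$, so that $b_0\le b$. Passing from $j$ to $j+1$ means moving $\xi_{j+1}$ from $h_{j+1}$ to the zero just found. Meanwhile $R_{j+1}^j$ changes monotonically, by at most $b_j$. By (3.6), every other $R_i^j$ changes by at most $\theta'b_j$. Thus $b_j\le(1+\theta')^jb$ and

$$|P_n(h)-R_n^m(h_{m+1},\dots,h_n)|\le\big((1+\theta')^m-1\big)b\le b.$$

Finally, $R_n^m(0)=0$. If $m<n-1$, all minors of order $m+1$ vanish on $C$, so $R_n^m\equiv0$. If $m=n-1$, then $|\partial_nR_n^m|\le\sigma_n(1+\theta)/(1-\theta)\le2\sigma_n$. In both cases $|R_n^m|\le2\sigma_na$. □

Define the set of regular points

$$\mathcal R=\{y\in\Omega\mid \min_i|y_i|>\eta,\ \ \sigma_n(Df(y))\ge N\tau\}.$$

**Proposition 3.4.** *Let $x\in Y$, $\min_i|x_i|>3\eta$ and $N^{-6}\eta\le t\le\eta$. If $\zeta$ is uniform in $[-1,1]^n$, then $y=x+t\zeta$ belongs to $\mathcal R$ with probability at least $1-N^{-6}$.* ◇

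*Proof.* The estimates (3.2) hold on the cube $x+[-2\eta,2\eta]^n$. Apply Lemma 3.2 to the $n$ polynomials $\Lambda^jDP$, with the operator norm, $d=N^2$ and $\rho=N^{-20}\eta$. The total exceptional probability is at most $n^2N^6\rho/t\le N^{-6}$.

Put $a=N^{-28}\eta$. If $\|h\|\le\sqrt n\,a$, then $d^2\|h\|_1/\rho\le N^{-3}$. So a non-exceptional $y$ satisfies, for all such $h$ and all $j$,

$$\|\Lambda^jDP(y+h)-\Lambda^jDP(y)\|\le N^{-2}\|\Lambda^jDP(y)\|.$$

Choose orthonormal bases of singular vectors of $DP(y)$ in the domain and the range. In these coordinates, Lemma 3.3 applies to $P(y+\cdot)-P(y)$ with $\theta=N^{-2}$.

Let $v$ be the last basis vector of the range and $p=f(y)+\Delta v$. Then $\|p\|<\delta$ and $L\Delta^q\le a$. By (H3), there is $h$ with $\|h\|\le a$ and $f(y+h)=p$. By (3.2),

$$\|P(y+h)-P(y)-\Delta v\|\le2N^{-2}\Delta.$$

Lemma 3.3 now yields $(1-4N^{-2})\Delta\le2a\,\sigma_n(DP(y))$. Thus $\sigma_n(DP(y))\ge N^{28}\tau/4$, and (3.2) gives $\sigma_n(Df(y))\ge N\tau$. □

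### 3.3 Orientation and flux

For $b\ge0$, let $Z(b)$ be the set of points with $|x_i|\le b$ for at least two indices $i$. It is known that the Jacobian determinant of an open polynomial map does not change sign [6]. A local version is enough here, and we include its proof.

**Proposition 3.5.** *Every Lipschitz function $u\ge0$ with compact support in $Y'\setminus Z(0)$ satisfies*

$$\int u\,|\det Df|\,e^{-\beta\|f\|}\,dx\le\frac1\tau\int\|\nabla u\|\,w\,dx.\quad◇ \tag{3.7}$$

*Proof. Local orientation.* By (H3), $f$ is an open map on $X$. Let $x^0\in X$ and let $i$ be an index with $x^0_j\ne0$ for all $j\ne i$. Row $i$ of $\operatorname{adj}Df$ involves only the derivatives $\partial_jf$, $j\ne i$. So it is continuous near $x^0$. Suppose that it is nonzero at $x^0$.

After permuting variables and equations, we may assume that $i=n$ and that the leading principal minor $\kappa$ of order $n-1$ is nonzero near $x^0$. By the inverse function theorem with the continuous parameter $x_n$, the map $\Psi=(f_1,\dots,f_{n-1},x_n)$ is a homeomorphism from a neighborhood of $x^0$ onto an open box. It is a diffeomorphism off $\{x_n=0\}$. Write

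$$f\circ\Psi^{-1}(z,t)=(z,\gamma(z,t)).$$

Since $f$ is open, no function $\gamma(z,\cdot)$ has a local extremum. Hence each is strictly monotone, and by continuity the direction does not depend on $z$. Moreover, $\det Df=\kappa\,\partial_t\gamma$ off $\{x_n=0\}$. So there is a sign $s=\pm1$ with $s\det Df\ge0$ near $x^0$. It is unique, because $\det Df$ does not vanish identically on any open subset of this neighborhood.

*The flux field.* In each open orthant, this defines a locally constant sign $s$ on the open set $\{x\in X\mid\operatorname{adj}Df(x)\ne0\}$. Put $s=0$ elsewhere, and on $Y'$ define

$$V=s\,(\operatorname{adj}Df)\,v(f),\qquad v(p)=-e^{-\beta\|p\|}\,p/\|p\|.$$

In each orthant, $V$ is locally Lipschitz up to the facets, because $s$ can change along a segment only at a zero of $\operatorname{adj}Df$. At a point of a facet $\{x_i=0\}$, the two traces of the normal component $V_i$ coincide. Indeed, either row $i$ of the adjugate vanishes there, or $s$ is the same on both sides.

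The columns of $\operatorname{adj}Df$ are divergence free (Piola's identity). Therefore

$$\operatorname{div}V=|\det Df|\,(\operatorname{div}v)(f)$$

where $\operatorname{adj}Df\ne0$. On the remaining set, both sides vanish almost everywhere. For $\|p\|>\varepsilon/2$,

$$\operatorname{div}v(p)=\Big(\beta-\frac{n-1}{\|p\|}\Big)e^{-\beta\|p\|}\ge e^{-\beta\|p\|}.$$

Apply the divergence theorem to $uV$ in each orthant and add. The facet terms cancel, so $\int u\operatorname{div}V=-\int\langle\nabla u,V\rangle$. Since $\|V\|\le w/\tau$ by (3.4), this proves (3.7). □

## 4 Descent in probability

### 4.1 The basic lemma

Let $d\mu=w\,dx$. For a measurable set $A$, put

$$Q(A)=\int_A\mathbb E\big[\min\{w(x),w(x+h)\}\,\mathbf 1_{\{x+h\notin A\}}\big]\,dx,$$

where $h$ is the increment of S4. Then $Q(A)/2$ is the $\mu$-mass which leaves $A$ in one step. Put $\omega=N^{-8}\Delta^2$. Note that $\omega\le N^{-148}$, $3\omega\le\eta$ and $\omega\le N^{-8}\tau^2$.

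**Lemma 4.1.** *Every bounded measurable set $A\subset Y$ satisfies $Q(A)\ge\omega^4\mu(A)$.* ◇

*Proof.* Write $Q=Q(A)$. We show that, up to multiples of $Q$, a sufficient share of $A$ lies away from the hyperplanes and consists of regular points. Then we apply (3.7).

*Step 1: Mass near the hyperplanes.* Let $H_i(b)=\{x\mid|x_i|\le b\}$, and let $E$ be $\mathbb R^n$ or $H_j(b)$ with $j\ne i$. For almost every $x\in A$, Lemma 3.1 applies to the segment $x^t=x+t\operatorname{sgn}(x_i)e_i$, $0\le t\le\hat\eta$. It gives

$$w(x)\le\frac{2N^5}{\hat\eta}\int_0^{\hat\eta}\min\{w(x),w(x^t)\}\,dt.$$

Integrate over $A\cap E\cap H_i(b)$. The pairs $(x,t)$ with $x^t\notin A$ contribute at most $2N^5\cdot4nQ$, by the increments of type (b). The pairs with $x^t\in A$ contribute at most $2N^5(b/\hat\eta)\mu(A\cap E)$, because a given endpoint arises from an interval of values $x_i$ of length at most $b$. Hence

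$$\mu(A\cap E\cap H_i(b))\le2N^{-5}(b/\eta)\,\mu(A\cap E)+8N^6Q. \tag{4.1}$$

Let $A_0=\{x\in A\mid\min_i|x_i|>3\eta\}$. Summing (4.1) over $i$, with $b=3\eta$ and $E=\mathbb R^n$, yields

$$\mu(A)\le2\mu(A_0)+16N^7Q. \tag{4.2}$$

Applying (4.1) twice and summing over pairs of indices yields

$$\mu(A\cap Z(b))\le(b/\eta)^2\mu(A)+N^9Q\qquad(0<b\le\eta). \tag{4.3}$$

*Step 2: Mass of the regular points.* Let $x\in A_0$, and let $h=t\zeta$ be of type (a). By Lemma 3.1, applied for each fixed $\zeta$, we have $w(x+h)\ge w(x)/2$ with probability at least $N^{-5}$. By Proposition 3.4, applied for each fixed $t\ge N^{-6}\eta$, we have $x+h\notin\mathcal R$ with probability at most $2N^{-6}$. Consequently

$$w(x)\le4N^5\,\mathbb E\big[\min\{w(x),w(x+t\zeta)\}\,\mathbf 1_{\mathcal R}(x+t\zeta)\big].$$

Integrate over $A_0$ and distinguish whether $x+t\zeta$ belongs to $A$. This gives $\mu(A_0)\le4N^5(\mu(A\cap\mathcal R)+2Q)$. With (4.2),

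$$\mu(A)\le N^6\mu(A\cap\mathcal R)+N^8Q. \tag{4.4}$$

*Step 3: Smoothing the indicator.* Let $u_0$ be the convolution of $\mathbf 1_A$ with the probability density $(n+1)(2\omega)^{-n}\max\{0,1-\|h\|_\infty/\omega\}$. Put

$$m(x)=(2\omega)^{-n}\int_{\|h\|_\infty\le\omega}|\mathbf 1_A(x+h)-\mathbf 1_A(x)|\,dh.$$

The gradient of the density has integral zero. Therefore, almost everywhere,

$$|u_0-\mathbf 1_A|\le(n+1)m,\qquad\|\nabla u_0\|\le(n+1)m/\omega. \tag{4.5}$$

Let $x\notin Z(\omega)$ and $\|h\|_\infty\le\omega$, with $x$ or $x+h$ in $A$. Then $[x,x+h]$ meets at most one coordinate hyperplane. By (3.3) and (3.5), for almost all such pairs,

$$\Gamma^{-1}\le w(x)/w(x+h)\le\Gamma,\qquad\Gamma=4N/\tau. \tag{4.6}$$

On $[-\omega,\omega]^n$, the density of $t\zeta$ is at least

$$\frac1\eta\int_\omega^{\omega(1+1/n)}(2t)^{-n}\,dt\ge\frac{\omega}{3n\eta}(2\omega)^{-n}.$$

Using (4.6) and the symmetry of the increments, we obtain

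$$I:=\int_{\mathbb R^n\setminus Z(\omega)}m\,w\,dx\le\frac{12n\eta\Gamma}{\omega}\,Q\le\omega^{-3/2}Q. \tag{4.7}$$

*Step 4: Applying the flux inequality.* Let $\ell(x)$ be the second smallest of the numbers $|x_i|$, with $\ell=\infty$ if $n=1$. Put

$$\chi=\min\{1,\max\{0,\ell/\omega-1\}\},\qquad u=\chi u_0.$$

Then $\chi$ is $1/\omega$-Lipschitz, vanishes on $Z(\omega)$ and equals $1$ outside $Z(2\omega)$. In particular $\chi=1$ on $\mathcal R$, and $u$ is admissible in Proposition 3.5. By (4.5), (3.4) and (3.7),

$$\begin{aligned}\mu(A\cap\mathcal R)&\le(n+1)I+\int_{\mathcal R}u\,w\,dx\ \le\ (n+1)I+\frac2\tau\int\|\nabla u\|\,w\,dx\\&\le(n+1)I+\frac2{\tau\omega}\Big[(n+1)I+\int_{Z(2\omega)\setminus Z(\omega)}u_0\,w\,dx\Big].\end{aligned}$$

By (4.6) and (4.3), the last integral is at most

$$\Gamma\mu(A\cap Z(3\omega))\le\Gamma\big[9(\omega/\eta)^2\mu(A)+N^9Q\big].$$

The resulting coefficient of $\mu(A)$ is $72N\omega/(\tau\eta)^2=72N^{-7}$. With (4.7) and $1/\tau\le\omega^{-1/2}$, we arrive at

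$$\mu(A\cap\mathcal R)\le72N^{-7}\mu(A)+N^3\omega^{-3}Q.$$

Insert this into (4.4). Since $\mu(A)<\infty$ and $72/N\le\frac12$, it follows that $\mu(A)\le2(N^9\omega^{-3}+N^8)Q\le\omega^{-4}Q$. □

### 4.2 Proof of Theorem 2.2

We use the standard Cheeger argument for Markov chains [12, 14]. Put $T=\lceil N^5\omega^{-8}\rceil$, so that $T+1\le N^c$. During its first $T$ moves, the walk stays in $B^*=B(x_1,T+1)$. Let $A^*=Y\cap B^*$.

*Spectral estimate.* For $v\in L^2(A^*,\mu)$, extended by zero, put

$$\mathcal E(v)=\frac12\int\mathbb E\big[(v(x)-v(x+h))^2\min\{w(x),w(x+h)\}\big]\,dx.$$

Lemma 4.1 for the level sets of $v^2$, followed by the Cauchy–Schwarz inequality, gives

$$\begin{aligned}\omega^4\|v\|^2&\le\int_0^\infty Q(\{v^2>t\})\,dt=\frac12\int\mathbb E\big[|v(x)^2-v(x+h)^2|\min\{w(x),w(x+h)\}\big]\,dx\\&\le\big(2\,\mathcal E(v)\big)^{1/2}\|v\|.\end{aligned}$$

Hence $\frac12\omega^8\|v\|^2\le\mathcal E(v)\le2\|v\|^2$. Let $K$ be the transition operator of the walk killed on leaving $A^*$. It is self-adjoint on $L^2(A^*,\mu)$, and $\langle v,Kv\rangle=\|v\|^2-\frac12\mathcal E(v)$. Thus $\|K\|\le1-\omega^8/4$.

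*Initial distribution.* On the starting cube, $\|f\|\le\delta/3$ and $W\ge\tau^n$. So the initial law is at most $b_0\mu$, where

$$b_0=(2\Delta)^{-n}e^{\beta\delta/3}.$$

Also $W\le(2N)^n$. For a constant $c'$ depending only on $q$ and $k$, we have

$$(2\Delta)^{-n}(2N)^n\operatorname{vol}B^*\le e^{c'N\log N}.$$

*No stop.* The probability that the walk is still in $Y$ after $T$ moves, without having stopped, is at most

$$b_0\,\mu(A^*)\,\|K\|^T\le\exp\big(c'N\log N+N^4-N^5/4\big).$$

*Stop with failure.* The Metropolis chain without stopping leaves $\mu$ invariant, so its law is at most $b_0\mu$ at every time. Since $\delta\ge4/N$, the probability of a failure within $T$ moves is at most

$$T\,b_0\,\mu\big(B^*\cap\{\|f\|\ge\delta/2\}\big)\le T\exp(c'N\log N-\beta\delta/6)\le T\exp\big(c'N\log N-\tfrac23N^2\big).$$

For $N\ge N_0$, the two probabilities add up to at most $e^{-N}$. The estimate of $\operatorname{dist}(y,S(\pi))$ is (H3) with $p=\pi$. □

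## 5 Consequences and limits

### 5.1 Complementarity problems

Let $C=\mathbb R^l\times\mathbb R_+^{n-l}$, with normal cone $N_C$ and projection $\Pi$. Let $U\subset\mathbb R^n$ be open and convex, and let $g:U\to\mathbb R^n$. Consider

$$S_g(p)=\{x\in U\cap C\mid p\in g(x)+N_C(x)\}. \tag{5.1}$$

This includes the primal-dual Karush–Kuhn–Tucker systems of nonlinear programs and games under canonical perturbations.

**Corollary 5.1.** *Let $g\in C^k(U)$ with $k>1/q$ and $\|D^jg\|\le M$ for $j=1,2,k$. For all $p,p'$ at distance less than $\delta$ from $\pi$ and all $x\in S_g(p)$, suppose*

$$B(x,r)\subset U\quad\text{and}\quad S_g(p')\cap B(x,L\|p-p'\|^q)\ne\emptyset.$$

*Let some $x_1\in S_g(p_1)$ with $\|p_1-\pi\|\le\delta/4$ be given, together with $p_1$, and let $0<\varepsilon\le\delta/4$. Then S4 finds, with probability at least $1-e^{-n}$, a pair $(p,x)$ with*

$$x\in S_g(p),\qquad\|p-\pi\|\le\varepsilon,\qquad\operatorname{dist}(x,S_g(\pi))\le L\varepsilon^q.$$

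*For fixed $q$ and $k$, the number of steps is polynomial in $n,L,M,\delta,1/r,1/\varepsilon$.* ◇

*Proof.* Use Robinson's normal map [17],

$$f(z)=g(\Pi z)+z-\Pi z\qquad\text{on }\Omega=\Pi^{-1}(U).$$

We have $f(z)=p$ if and only if $z=x+p-g(x)$ with $x\in S_g(p)$, and then $x=\Pi z$. The projection is nonexpansive and linear on each orthant. So (H1) holds with $M+1$ in place of $M$, and (H2) holds. If $z,z'$ correspond to $(p,x)$ and $(p',x')$, then

$$\|z-z'\|\le(1+M)\|x-x'\|+\|p-p'\|.$$

This gives (H3) with the constant $(1+M)L+(2\delta)^{1-q}$. Apply Theorem 2.2 with the initial point $x_1+p_1-g(x_1)$. □

No monotonicity, strict complementarity or regularity of Jacobians is assumed here.

### 5.2 Proper descent steps

Scheme S2 of [11] asks, for $p_1=f(x_1)\ne\pi$, for a point $y$ with

$$\lambda\|y-x_1\|\le\|p_1-\pi\|^q\quad\text{and}\quad\|f(y)-\pi\|\le(1-\lambda)\|p_1-\pi\|. \tag{5.2}$$

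Suppose (H1)–(H3) with $k>1/q$ and $\|p_1-\pi\|\le\delta/4$. Suppose also that $f$ is injective on $X$, and run S4 with $\varepsilon=\frac12\|p_1-\pi\|$. By (H3), a successful output satisfies $\|y-x_1\|\le L\|f(y)-p_1\|^q$. Hence (5.2) holds with $\lambda=\min\{\frac12,\frac2{3L}\}$. So S4 implements the steps of S2 in this case.

Without injectivity, Theorem 2.2 gives the second inequality in (5.2), but it does not assert the first.

### 5.3 The role of squareness and of the Aubin property

Theorem 2.2 does not extend to underdetermined systems, and calmness cannot replace (H3). The first construction adapts the usual encoding of hard problems by quartic forms [15].

**Proposition 5.2.** *Suppose NP $\ne$ RP. For neither of the following classes is there a randomized algorithm which, given $x_1,\varepsilon,N$ as in Sect. 2.2, solves (1.1) with probability $2/3$ in time polynomial in $N$ and the length of the rational data.*

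*(i) Polynomials $f:\mathbb R^n\to\mathbb R$ of degree $6$ satisfying (H1)–(H3) with $q=\frac14$ and $k=5$.*

*(ii) Quadratic maps $f:\mathbb R^n\to\mathbb R^n$ satisfying (H1), (H2), and (H3) for $p=\pi$ only, with $q=1$.* ◇

*Proof.* Let $A\in\{0,1\}^{m\times l}$ have three ones in each row. It is NP-complete to decide whether $A\xi=\mathbf 1$ has a solution in $\{\pm1\}^l$; this is positive 1-in-3 satisfiability [18]. For solvable instances, we construct members of both classes, with polynomially bounded $N$, whose approximate solutions reveal such a $\xi$. Running the algorithm with a clock and checking its answer would then give NP = RP.

Put

$$G(\xi)=\sum_i(\xi_i^2-1)^2+\|A\xi-\mathbf 1\|^2.$$

Let $\xi^*$ be a nearest sign vector to $\xi$, and let $h=\xi-\xi^*$. Then $|h_i|\le|\xi_i^2-1|$, so $\|h\|^2\le G(\xi)$. If $G(\xi)\le1/100$, then the integer vector $A\xi^*-\mathbf 1$ has entries of modulus at most $0.4$. Thus $\xi^*$ is a solution, and

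$$\langle\nabla G(\xi),h\rangle=\sum_i\frac{4|\xi_i|}{|\xi_i|+1}(\xi_i^2-1)^2+2\|Ah\|^2\ge G(\xi).$$

Consequently

$$\|\nabla G(\xi)\|\ge G(\xi)^{1/2}\qquad\text{if }G(\xi)\le1/100. \tag{5.3}$$

*Class (ii).* Let $f(\xi,\xi')=\big((\xi_i^2-1)_i,\ A\xi-\mathbf 1\big)$, with dummy variables $\xi'\in\mathbb R^m$. Then $n=l+m$ and $\|f\|^2=G$. The distance to $f^{-1}(0)$ is at most $\|f\|$ if $\|f\|\le1/10$. Otherwise it is at most $\|f\|+2\sqrt l\le21\sqrt n\,\|f\|$. Take $\pi=0$, $x_1=0$, $\delta=4n$, $\varepsilon=1/10$, $r=\frac12$ and $\Omega=\{\|\xi\|<4n\}$. All requirements hold, and an $\varepsilon$-solution reveals $\xi^*$.

*Class (i).* Let $n=l+1$, $z=(x,s)\in\mathbb R^l\times\mathbb R$, $\gamma=1/200$, and define the quartic form

$$\Phi(z)=\sum_i(x_i^2-s^2)^2+s^2\|Ax-s\mathbf 1\|^2-\gamma s^4.$$

For $s\ne0$, it equals $s^4(G(x/s)-\gamma)$. So every point with $\Phi<0$ reveals a solution.

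We claim that $\|\nabla\Phi(z)\|\ge\nu\|z\|^3$, where $\nu=1/(1600n^2)$. By homogeneity, let $\|z\|=1$. Then $\|\nabla\Phi\|\ge4|\Phi|$ by Euler's identity. There are three cases.

- If $s^2\le1/(4n)$, then some $x_i^2\ge1/n$, and $\Phi\ge1/(2n^2)$.
- If $s^2>1/(4n)$ and $|G(x/s)-\gamma|\ge\gamma/2$, then $|\Phi|\ge\gamma/(32n^2)=\nu/4$.
- Otherwise (5.3) gives $\|\nabla_x\Phi\|=|s|^3\|\nabla G(x/s)\|\ge(4n)^{-3/2}/20\ge\nu$.

This proves the claim. Moreover, $\Phi(e_1)=1$, and $\Phi\le-\nu$ at the unit vector $(\xi^*,1)/\sqrt n$ for a solution $\xi^*$.

Now put

$$f(z)=\Phi(z)+\|z\|^6,\qquad\rho=\sqrt\nu/4,\qquad\delta=\rho^6/8,\qquad E=\{z\mid|f(z)|\le2\delta\}.$$

The set $E$ lies in a ball of polynomial radius. Let $\Omega$ be an open ball whose radius is larger by $2$, and let $r=1$. On $E$,

$$\|\nabla f(z)\|\ge\nu\|z\|^3/16. \tag{5.4}$$

For $\|z\|\le\rho$, this follows from the claim. For $\|z\|\ge\rho$, it follows from $\langle\nabla f(z),z\rangle=4f(z)+2\|z\|^6\ge\|z\|^6$.

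Let $z\in E$ and $|p|\le2\delta$, and put $t=(16|f(z)-p|/\nu)^{1/4}$. If $\|z\|\ge2t$, then by (5.4) the normalized gradient flow from $z$, upwards or downwards, reaches the level $p$ within length $t$.

Suppose $\|z\|<2t$. Along the two unit vectors named above, $\pm f(z')\ge\nu\|z'\|^4/2$ for $\|z'\|\le\rho$. So $f(z')=p$ for some $z'$ with $\|z'\|^4\le2|p|/\nu$. On $E$ we have $|f(z)|\le K'\|z\|^4$ with a polynomial bound $K'$. Hence $|p|\le(16K'+\nu)t^4$.

In both cases, the estimate in (H3) holds with $q=\frac14$ and polynomial $L$. Finally take $x_1=0$, $\pi=-\delta/4$ and $\varepsilon=\delta/8$. Then $X\subset E$, and every $\varepsilon$-solution has $f<0$, hence $\Phi<0$. □

Whether randomization, or the condition $k>1/q$, can be removed from Theorem 2.2 is not decided here.

## References

[1] M. Ahookhosh, R.M.T. Fleming and P.T. Vuong. Finding zeros of Hölder metrically subregular mappings via globally convergent Levenberg–Marquardt methods. arXiv:1812.00818.

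[2] A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. *Proceedings of COLT*, 2016.

[3] P. Bürgisser and F. Cucker. On a problem posed by Steve Smale. *Annals of Mathematics*, 174: 1785–1836, 2011.

[4] P. Bürgisser, F. Cucker and P. Lairez. Rigid continuation paths II. Structured polynomial systems. arXiv:2010.10997.

[5] D. Gale and H. Nikaidô. The Jacobian matrix and global univalence of mappings. *Mathematische Annalen*, 159: 81–93, 1965.

[6] J.M. Gamboa and F. Ronga. On open real polynomial maps. *Journal of Pure and Applied Algebra*, 110: 297–304, 1996.

[7] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5: 379–416, 1989.

[8] M.W. Hirsch and S. Smale. On algorithms for solving $f(x)=0$. *Communications on Pure and Applied Mathematics*, 32: 281–312, 1979.

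[9] Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134.

[10] D. Klatte and B. Kummer. Optimization methods and stability of inclusions in Banach spaces. *Mathematical Programming*, 117: 305–330, 2009.

[11] B. Kummer. Inclusions in general spaces: Hoelder stability, solution schemes and Ekeland's principle. *Journal of Mathematical Analysis and Applications*, 358: 327–344, 2009.

[12] G.F. Lawler and A.D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Transactions of the AMS*, 309: 557–580, 1988.

[13] J.H. Lee and T.-S. Pham. Openness, Hölder metric regularity and Hölder continuity properties of semialgebraic set-valued maps. arXiv:2004.02188.

[14] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, 4: 359–412, 1993.

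[15] K.G. Murty and S.N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39: 117–129, 1987.

[16] Yu. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optimization Methods and Software*, 22: 469–483, 2007.

[17] S.M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 17: 691–714, 1992.

[18] T.J. Schaefer. The complexity of satisfiability problems. *Proceedings of STOC*, 216–226, 1978.

[21] S. Smale. A convergent process of price adjustment and global Newton methods. *Journal of Mathematical Economics*, 3: 107–120, 1976.

[22] N. Yudin and A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.
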